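# The capture time of k lions in an ellipsoid, and curvature flows for the lion and man problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time lion and man problem is studied for $k$ lions in a convex subset of $\mathbb R^n$. In an ellipsoid with semi-axes $a_1\ge\dots\ge a_n$, with unit moves and $k<n$, optimal play from the worst initial position is shown to last $a_ka_{k+1}+O(k(1+a_1))$ rounds. Together with a linear bound for $k\ge n$, this determines the worst-case capture time in every convex body, for every number of lions, up to a factor depending only on $n$. For $k=1$ and $k=n-1$, the exact leading term for vanishing step length is found in every convex body and for every initial position. It is given by the flow of the boundary by its $k$-th smallest principal curvature. The same result holds in the orthant when the man's Voronoi cell there is bounded, which includes David Gale's original problem.

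## I. Introduction

In the lion and man problem [1], a pursuer tries to reach an equally fast evader in a limited environment. In Gale's version [2], the players alternate moves of length at most one in the positive quadrant. Sgall [3] showed that the lion wins if both of his initial coordinates exceed those of the man. His strategy keeps the lion between the man and a fixed center. Casini and Garulli [4] lowered the resulting bound by recomputing the center at every move, and pointed out that the optimal lion strategy was unknown. Further strategies were developed in [5], and in [6] for convex polygons.

The fixed center strategy extends to simple polygons [7] and to compact CAT(0) domains [8], where the bound is the squared diameter. For monotone polygons, a bound linear in the area and the number of vertices is given in [9]. With several lions, the winning positions in unbounded convex environments are characterized in [10], [11]. In continuous time, $n$ pursuers are known to be necessary and sufficient in an $n$-dimensional convex body [12], [13]. These works do not tell how long the optimal game lasts, or how much time an additional lion saves.

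This paper addresses both questions. Let $N_k(K)$ be the number of rounds that $k$ lions need in $K$ from the worst initial position.

- For an ellipsoid $E$ with semi-axes $a_1\ge\dots\ge a_n$, and with $a_j=0$ for $j>n$,
$$N_k(E)=a_ka_{k+1}+O\big(k(1+a_1)\big),$$
where the implied constant is absolute (Theorem 1). For semi-axes $100r,10r,r$ with $r$ large, one lion needs about $1000r^2$ rounds, two need about $10r^2$, and three need $O(r)$. The fixed center bound is about $10^4r^2$.
- For every convex body $K$ and every $k$, $N_k(K)$ equals $1+a_1+a_ka_{k+1}$ up to a factor depending only on $n$. Here the $a_j$ refer to the John ellipsoid of $K$ (Corollary 1).
- Let $k\in\{1,n-1\}$ and let the step length $\varepsilon$ tend to zero. From any fixed position in a convex body, the optimal game lasts $(\mathcal T+o(1))\varepsilon^{-2}$ rounds. Here $\mathcal T$ is the time at which the body, shrinking with speed half its $k$-th smallest principal curvature, leaves the man's Voronoi cell. The same holds in the orthant if the cell is bounded there (Theorem 2). In particular, the worst case for one lion in a planar convex body is asymptotic to $\mathrm{area}/(\pi\varepsilon^2)$.

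The man's side builds on known ideas. A man who always moves orthogonally to one lion plays Spencer's balancing game [14], whose connection with curvature flow is due to Kohn and Serfaty [15]. The flow by the smallest principal curvature is studied in [16], games for intermediate eigenvalues of the Hessian in [17], and a recent balancing game with a curvature limit in [18]. In such games the opponent selects directions afresh at every round. Lions must instead walk into position while the man keeps moving. The main contribution is to show that, by moving their centers suitably, they lose nothing to leading order.

Section II sets up the game and Section III recalls Sgall's strategy. The new lion strategies are described in Section IV. They are analyzed for ellipsoids in Section V and for general convex environments in Section VI. Section VII discusses what remains open.

## II. Problem formulation

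Let $n\ge2$ and $x_-=\max\{-x,0\}$. A *convex body* is a compact convex set with nonempty interior.

A man and $k$ lions move in a closed convex set $K\subset\mathbb R^n$. Their positions after round $t$ are $M_t$ and $L_t^1,\dots,L_t^k$. In each round the man moves by $v_t=M_{t+1}-M_t$, and then all the lions move. Every move has length at most $\varepsilon$, and lions may share a point. Capture occurs when a lion ends his move at the man's position.

For an initial position $P=(M_0,L_0^1,\dots,L_0^k)$ with $M_0\ne L_0^i$ for all $i$, let $N_k^\varepsilon(K,P)$ be the least number of rounds within which the lions can force capture. Set $N_k^\varepsilon(K)=\sup_PN_k^\varepsilon(K,P)$. The superscript is omitted when $\varepsilon=1$. Letting $\varepsilon\to0$ is equivalent to dilating $K$ and $P$ and keeping unit moves.

The following facts are standard.

**Proposition 1.**

i) In proving upper bounds, the lions may be allowed to leave $K$. Hence $N_k^\varepsilon(K)\le N_k^\varepsilon(K')$ if $K\subset K'$.

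ii) If $K$ is bounded then, at the cost of $\lceil\operatorname{diam}K/\varepsilon\rceil$ rounds, the lions may be assumed to start at any prescribed points of $\mathbb R^n$.

iii) If $\|v_t\|=\varepsilon$ and $v_t\perp M_t-L_t^i$ for all $i$, the man survives round $t+1$.

*Proof.* Let each real lion occupy the nearest-point projection onto $K$ of a fictitious one. The projection is 1-Lipschitz and fixes the man, which gives i) and ii). In iii), $\|M_{t+1}-L_t^i\|^2=\varepsilon^2+\|M_t-L_t^i\|^2>\varepsilon^2$. ∎

The index $i$ is dropped when a single lion is discussed. If his move $w_t=L_{t+1}-L_t$ satisfies $\|w_t\|\ge\|v_t\|$, then $w_t\cdot(w_t-v_t)\ge0$, that is,
$$w_t\cdot(M_t-L_t)\ \ge\ w_t\cdot(M_{t+1}-L_{t+1}).\tag{1}$$

## III. Fixed Center Lion Strategy

The strategy of [3] is recalled under the name it has in [4].

*Fixed Center Lion Strategy (FCLS).* Fix a center $C$ with $L_0\in[C,M_0]$. In each round, the lion moves to the point of the segment $[C,M_{t+1}]$ which is closest to $M_{t+1}$ among those within his reach.

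Let $r_t=\|M_t-C\|$, $\ell_t=\|L_t-C\|$ and $\omega_t=1-\ell_t/r_t$. Item i) below is Sgall's estimate.

**Proposition 2.** The FCLS is well defined. If round $t+1$ ends without capture and $\bar r\ge\max\{\varepsilon,r_{t+1}\}$, then

i) $\ell_{t+1}^2\ge\ell_t^2+\varepsilon^2$;

ii) $r_{t+1}+\ell_{t+1}\ge r_t+\ell_t$;

iii) $\omega_{t+1}\le(1-\varepsilon/\bar r)\,\omega_t$.

*Proof.* The point $M_{t+1}-(1-\varepsilon/\bar r)\omega_t(M_{t+1}-C)$ differs from $L_t$ by
$$(1-\omega_t)v_t+\omega_t\varepsilon(M_{t+1}-C)/\bar r .$$
It is therefore within reach, which proves the first assertion and iii).

Without capture, the points of the segment beyond $L_{t+1}$ are out of reach. So $\|w_t\|=\varepsilon$ and $w_t\cdot(M_{t+1}-L_{t+1})\ge0$. By (1), $w_t\cdot(L_t-C)\ge0$, and i) follows.

If $\phi$ is the angle between $M_t-C$ and $M_{t+1}-C$, the inequality $\|w_t\|\ge\|v_t\|$ reads
$$(\ell_{t+1}-\ell_t)^2+2\ell_t\ell_{t+1}(1-\cos\phi)\ge(r_{t+1}-r_t)^2+2r_tr_{t+1}(1-\cos\phi).$$
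Hence $\ell_{t+1}-\ell_t\ge|r_{t+1}-r_t|$, which gives ii). ∎

## IV. Novel lion strategies

Three ways of moving the center will be used. In the first, the center recedes to infinity, so that the lion's motion approaches the parallel pursuit of [10]. Its purpose is to deprive the man of one coordinate.

*Receding Center Lion Strategy (RCLS).* Let $\varepsilon=1$, and suppose $\|M_t\|\le R$ for all $t$, where $R\ge2$. Fix a unit vector $e$ and set
$$q=1-1/R,\qquad \rho_t=q^t/R,\qquad d_t=e+\rho_tM_t .$$
The lion occupies $L_t=M_t-\lambda_td_t$, where $\lambda_0=R$ and
$$\lambda_{t+1}=\lambda_t-\gamma_t,\qquad \gamma_t=\min\Big\{\lambda_t,\ \tfrac14(1-\lambda_t\rho_t)(d_{t+1}\cdot v_t)_-\Big\}.$$
He thus starts at $-Re$ and stays between the man and the center $-e/\rho_t$.

**Proposition 3.** The moves of the RCLS have length at most one. If the man survives $N$ rounds, then $\sum_{t<N}|e\cdot v_t|\le16R$.

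*Proof.* Put $\mu_t=\lambda_t\rho_t\in[0,q^t]$. Then
$$L_{t+1}-L_t=\big[(1-\mu_t)v_t+\gamma_td_{t+1}\big]+\mu_tM_{t+1}/R .$$
Since $\|d_{t+1}\|\le2$, one has $\gamma_t\|d_{t+1}\|^2\le(1-\mu_t)(d_{t+1}\cdot v_t)_-$. Expanding the square shows that the bracket has norm at most $1-\mu_t$. The last term has norm at most $\mu_t$.

While the man survives, $\lambda_{t+1}>0$. Thus $\gamma_t$ is the second entry of the minimum, and $\sum\gamma_t<R$. Moreover,
$$(e\cdot v_t)_-\le(d_{t+1}\cdot v_t)_-+q^t\le4\gamma_t+2\mu_t+q^t\le 4\gamma_t+3q^t .$$
Hence $\sum(e\cdot v_t)_-\le7R$. Since $\sum e\cdot v_t\le2R$, the claim follows. ∎

In the second strategy, the balls around the center are replaced by general convex sets. Let $(A_s)_{0\le s\le T}$ be a decreasing, Hausdorff-continuous family of compact convex sets. Assume that $A_T$ is a point and that the man stays in $A_0$. Let $\pi_s$ be the nearest-point projection onto $A_s$. The lion's reach $\varepsilon_t\ge\|v_t\|$ may vary with $t$.

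*Projection Lion Strategy (PLS).* The lion occupies $L_t=\pi_{s_t}(M_t)$, with $s_0=T$.

- If $\|M_{t+1}-L_t\|\le\varepsilon_t$, he captures the man.
- If not, $s_{t+1}$ is the smallest $s$ such that $\|\pi_s(M_{t+1})-L_t\|\le\varepsilon_t$.

**Proposition 4.** In a round of the PLS without capture, one has $0<s_{t+1}\le s_t$, $\|w_t\|=\varepsilon_t$ and $w_t\cdot(M_t-L_t)\ge0$.

*Proof.* The continuous function $s\mapsto\|\pi_s(M_{t+1})-L_t\|$ exceeds $\varepsilon_t$ at $s=0$ and is at most $\|v_t\|$ at $s=s_t$. This gives the first two claims. Since $L_t\in A_{s_{t+1}}$, the projection inequality gives $w_t\cdot(M_{t+1}-L_{t+1})\ge0$. Now apply (1). ∎

The third strategy lets a lion close to the man steer his line of sight.

*Gradient Lion Strategy (GLS).* Given functions $f_t$ and a constant $\lambda\in(0,\varepsilon^3]$, the lion captures whenever he can. Otherwise he occupies $L_t=M_t-\lambda\nabla f_t(M_t)$.

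**Proposition 5.** Suppose that $\mu I\le\nabla^2f_t\le\Lambda I$ on $[M_t,M_{t+1}]$, with $\mu>0$, and that
$$\|\nabla f_t(M_t)\|\le\Lambda,\qquad\|\nabla f_{t+1}(M_{t+1})-\nabla f_t(M_{t+1})\|\le\mu\varepsilon .$$
If $\varepsilon$ is small in terms of $\mu$ and $\Lambda$, the GLS move has length at most $\varepsilon$. If the round ends without capture, then
$$\|v_t\|\ge\varepsilon-\Lambda\varepsilon^3,\qquad v_t\cdot\nabla f_t(M_t)\ge-\Lambda^2\varepsilon^3,\qquad f_t(M_{t+1})\ge f_t(M_t).$$

*Proof.* Let $H$ be the average of $\nabla^2f_t$ over the segment. Then
$$w_t=(I-\lambda H)v_t-\lambda(\nabla f_{t+1}-\nabla f_t)(M_{t+1}),$$
whose norm is at most $(1-\lambda\mu)\varepsilon+\lambda\mu\varepsilon=\varepsilon$. Without capture, $\|v_t+\lambda\nabla f_t(M_t)\|>\varepsilon\ge\|v_t\|$. This gives the first two inequalities. The third follows because $\mu\|v_t\|^2/2\ge\Lambda^2\varepsilon^3$ for small $\varepsilon$. ∎

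## V. Capture time analysis in ellipsoids

In this section $\varepsilon=1$. Both sides will be guided by the same planar flow, and three lemmas about it precede the main result.

Let $a\ge b>0$, and let $S_0$ be the ellipse with semi-axes $a$ and $b$ along the first and second coordinate axes. Let its boundary move inward with speed $\kappa/2$, where $\kappa$ is the curvature. By the theorem of Gage and Hamilton [19], a smooth closed convex curve with $\kappa>0$ keeps these properties under this flow and shrinks to a point. The area decreases at rate $\pi$, so the sets $S_s$ shrink to the origin at time $T=ab$. They are symmetric about both axes.

Put $\nu(\theta)=(\cos\theta,\sin\theta)$ and $\tau(\theta)=\nu'(\theta)$. Let $h(\theta,s)$ be the support function of $S_s$, and let $X=h\nu+h_\theta\tau$ be the boundary point with outer normal $\nu(\theta)$. Then
$$X_\theta=\tau/\kappa,\qquad h_s=-\kappa/2,\qquad\kappa_s=\tfrac12\kappa^2(\kappa_{\theta\theta}+\kappa).\tag{2}$$
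Define $\eta(s)=\max_\theta(\kappa^2+\kappa_\theta^2)^{1/2}$.

**Lemma 1.**

i) $\kappa_\theta\le0$ for $\theta\in[0,\pi/2]$.

ii) $\int_0^T\eta\,ds\le7a$.

iii) If $b\ge1$, then $\eta(s)\le1/20$ for $1000a\le s\le T-1000a$.

*Proof.* Initially $\kappa=(a^2\cos^2\theta+b^2\sin^2\theta)^{3/2}/(ab)^2$. The function $\kappa_\theta$ solves a homogeneous linear parabolic equation, and by symmetry it vanishes at $0$ and $\pi/2$. The maximum principle gives i). It also gives $\kappa\ge b/a^2$. The maximal curvature is $\bar\kappa(s)=\kappa(0,s)$, and $\int_0^T\bar\kappa\,ds=2a$ by (2).

The Harnack inequality (cf. [20]) follows here from scaling. For $c\ge1$, the function $c\,\kappa(\theta,c^2s)$ solves the last equation in (2) with larger initial data, so it is at least $\kappa(\theta,s)$. Thus $\sqrt s\,\kappa$ is nondecreasing in $s$, which means $\kappa_{\theta\theta}+\kappa\ge-1/(s\kappa)$. By i),
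$$(\kappa^2+\kappa_\theta^2)_\theta\le-2\kappa_\theta/(s\kappa)\quad\text{on }[0,\pi/2].$$
Integrating from $\theta=0$ gives
$$\eta^2\le\bar\kappa^2+\frac2s\log z,\qquad z(s)=\bar\kappa(s)a^2/b\ge1.\tag{3}$$
Since $\log z\le2z^{1/3}$, one has $\eta\le\bar\kappa+2s^{-1/2}z^{1/6}$. By Hölder's inequality,
$$\int_0^T\eta\,ds\le2a+2\Big(\tfrac52T^{2/5}\Big)^{5/6}\Big(\frac{2a^3}{b}\Big)^{1/6}\le2a+5a^{5/6}b^{1/6}\le7a .$$

For $s$ as in iii), $\bar\kappa\ge\bar\kappa(s)/\sqrt2$ on $[s,s+1000a)$. Since $\int\bar\kappa=2a$, this forces $\bar\kappa(s)\le0.003$. Then $\log z\le2\log a\le a$, and (3) gives $\eta^2\le0.003^2+0.002<1/400$. ∎

**Lemma 2.** Let $0\le s\le s'<T$, $\Delta=s'-s$ and $\delta=\int_s^{s'}\eta$. Let $x\in\partial S_{s'}$ have outer unit normal $\nu$ and unit tangent $\tau$.

i) If $y\in S_s$ and $(y-x)\cdot\nu\ge0$, then $\min\{1,\|y-x\|^2\}\le\Delta+10\delta$.

ii) If $\eta\le1/20$ on $[s,s']$ and $\Delta-7\delta=1$, then $x\pm\tau\in S_s$.

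*Proof.* One may assume $0<\Delta\le2$ and $\delta\le1/10$. Indeed, i) is trivial otherwise, and the hypotheses of ii) imply these bounds.

Write $x=X(\theta,s')$ and $\tau=\tau(\theta)$. For $r\in[s,s')$, let $\alpha(r)\in(0,\pi)$ be the angle for which $X(\theta+\alpha,r)$ lies on the line $x+\mathbb R\tau$. Put $\beta=\min\{\alpha,\pi/2\}$ and
$$p(r)=\tau\cdot\big(X(\theta+\beta,r)-x\big),\qquad\sigma(r)=\int_0^\beta\frac{\cos\phi}{\kappa(\theta+\phi,r)}\,d\phi .$$
Then $p(r)$ is the maximum of $\tau\cdot(y-x)$ over the cap $\{y\in S_r:(y-x)\cdot\nu\ge0\}$.

Let $\kappa^*=\kappa(\theta+\beta,r)$. Then
$$p'=-\frac{\kappa^*}{2\sin\beta}.$$
For $\alpha<\pi/2$, this follows by differentiating $X(\theta+\alpha,r)=x+p\tau$ and taking the component along $\nu(\theta+\alpha)$. For $\alpha>\pi/2$, it follows from $p=h(\theta+\pi/2,r)-\tau\cdot x$. The two formulas agree at $\alpha=\pi/2$.

By (2), $p-\sigma=h_\theta(\theta,r)-h_\theta(\theta,s')$. Hence $|p'-\sigma'|\le\eta/2$ and $|p-\sigma|\le\delta/2$. Since $|\kappa_\theta|\le\eta$, one also has $|\sigma\kappa^*-\sin\beta|\le\eta\beta\sigma$. Therefore
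$$|(\sigma^2)'+1|\le\eta\sigma\Big(\frac{\beta}{\sin\beta}+1\Big)\le3\eta\sigma .$$
As $r\uparrow s'$, $\sigma\to0$. So $\bar\sigma=\sup\sigma$ satisfies $\bar\sigma^2\le2+0.3\bar\sigma$, whence $\bar\sigma\le1.6$. It follows that $|\sigma(s)^2-\Delta|\le4.8\delta$, and then
$$|p(s)^2-\Delta|\le7\delta .$$
The same argument applies in the direction $-\tau$.

The cap of $S_s$ has height $h(\theta,s)-h(\theta,s')\le\delta/2$. Its points therefore satisfy $\|y-x\|^2\le\Delta+7\delta+\delta^2/4$, which proves i). In ii), $1.6\ge\sigma\ge20\sin\beta$ forces $\beta=\alpha$. Thus $x+p(s)\tau\in S_s$ with $p(s)\ge1$, and likewise for $-\tau$. ∎

In $\mathbb R^m$, $m\ge2$, let $A_s$ be the body obtained by rotating $S_s$ about its major axis, and $B_s$ the one obtained by rotating it about its minor axis. The semi-axes of $A_0$ are $a,b,\dots,b$, and those of $B_0$ are $a,\dots,a,b$. Each of the two families inherits one half of Lemma 2.

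**Lemma 3.** Item i) of Lemma 2 holds with $A$ in place of $S$. Item ii) holds with $B$ in place of $S$, for every unit tangent vector at $x$.

*Proof.* Let $z(y)$ be the coordinate along the axis of rotation, and let $r(z)$ be the radius of the body at height $z$. With $g(z)=z^2+r(z)^2$, the body at time $s$ is $\{y:\|y\|^2\le g(z(y))\}$.

For $A_s$ one has $(z,r)=(X_1,X_2)$ and $g'/2=X_1-X_2\cot\theta$, for $\theta\in(0,\pi/2]$. The $\theta$-derivative of the last expression is
$$\frac1{\sin^2\theta}\Big(X_2-\frac{\sin\theta}{\kappa(\theta)}\Big)=\frac1{\sin^2\theta}\int_0^\theta\Big(\frac1{\kappa(\phi)}-\frac1{\kappa(\theta)}\Big)\cos\phi\,d\phi\le0,$$
by Lemma 1 i). Since $z$ decreases with $\theta$ and $g$ is even, $g$ is convex. For $B_s$, the curvature is nondecreasing from the pole to the equator, and the same computation shows that $g$ is concave.

Identify a plane through $x$ and the axis with the plane of $S_s$. This plane contains $\nu$. Suppose the orthogonal projection of a point $y$ onto it lies in $S_s$. Write the projection as $(1-\xi)y^-+\xi y^+$, where $[y^-,y^+]$ is a chord of $S_s$ parallel to $\tau$. The terms involving $x$ cancel in the identity
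$$(1-\xi)\|y^--x\|^2+\xi\|y^+-x\|^2-\|y-x\|^2=(1-\xi)g(z(y^-))+\xi g(z(y^+))-\|y\|^2.\tag{4}$$

If $y\in A_s$, the right side of (4) is nonnegative by convexity of $g$. So $\|y-x\|\le\max\|y^\pm-x\|$. The points $y^\pm$ have the same height along $\nu$ as $y$, and Lemma 2 i) applies to them.

Now consider $B$, and let $y=x+v$ with $v$ a unit tangent vector. The projection of $y$ lies in $[x-\tau,x+\tau]$. By Lemma 2 ii), this segment lies in $S_s$, so $\|y^\pm-x\|\ge1$. The left side of (4) is then nonnegative, and concavity of $g$ gives $y\in B_s$. ∎

**Theorem 1.** Let $E\subset\mathbb R^n$ be an ellipsoid with semi-axes $a_1\ge\dots\ge a_n>0$, and set $a_j=0$ for $j>n$. Then, for every $k\ge1$,
$$a_ka_{k+1}-2049\,a_k\ \le\ N_k(E)\ \le\ a_ka_{k+1}+105\,k\,(a_1+2).$$

*Proof.* Center $E$ at the origin, with axes along $e_1,\dots,e_n$. First let $k<n$, and take $a=a_k$, $b=a_{k+1}$.

*Lower bound.* One may assume $b>2049$. The section of $E$ by $\mathbb R^{k+1}=\operatorname{span}(e_1,\dots,e_{k+1})$ contains $B_0$. Let $J=[1000a,T-1000a]$ and $N=\lfloor ab-2049a\rfloor$. By Lemma 1, $\eta\le1/20$ on $J$ and $\int_J(1-7\eta)\ge N$. Choose $s_0>\dots>s_N$ in $J$ such that
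$$\int_{s_{t+1}}^{s_t}(1-7\eta)\,ds=1 .$$

The man starts in $B_{s_0}$. Suppose $M_t\in B_{s_t}$, with $t<N$. There is a unit vector $v\in\mathbb R^{k+1}$ orthogonal to the $k$ vectors $M_t-L_t^i$.

The length of the chord of $B_{s_{t+1}}$ in direction $v$ is a concave function on the projection of that body along $v$. Boundary points of the projection of $B_{s_t}$ correspond to lines tangent to $B_{s_t}$, and there the length is at least 2 by Lemma 3. By concavity, the chord through $M_t$ has length at least 2. So one of the points $M_t\pm v$ lies in $B_{s_{t+1}}$, and the man moves there. By Proposition 1 iii) he survives $N$ rounds, which gives $N_k(E)\ge N+1$.

*Upper bound.* Let $R=a_1+2$ and $U=\operatorname{span}(e_1,\dots,e_{k-1})$. A superscript $U$ denotes the component in $U$. After at most $2R$ rounds, one may assume that lion $i$ is at $-Re_i$ for $i<k$, and that lion $k$ is at the origin. From then on, each lion $i<k$ plays the RCLS with $e=e_i$. By Proposition 3, as long as the man survives,
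$$\sum_t\|v_t^U\|\le16(k-1)R.\tag{5}$$

Lion $k$ first moves inside $U$, at full speed, toward $M_{t+1}^U$. By (5), he reaches this point within $R+16(k-1)R+1\le16kR$ rounds.

Afterwards he copies $v_t^U$ in each round. This leaves him the reach
$$\varepsilon_t=(1-\|v_t^U\|^2)^{1/2}\ge\|v_t-v_t^U\|$$
in $U^\perp$. The projection of $E$ onto $U^\perp$ is contained in $A_0$, taken with axis $e_k$. In $U^\perp$, lion $k$ plays the PLS for the family $(A_s)$, with $A_T=\{0\}$. Capture in this projected game is capture in $E$.

By Proposition 4 and Lemma 3, a round without capture and with $s_t<T$ satisfies
$$\varepsilon_t^2\le\int_{s_{t+1}}^{s_t}(1+10\eta)\,ds .$$
At most one round has both $s_t=T$ and $\varepsilon_t>0$. Lemma 1 therefore gives $\sum\varepsilon_t^2\le1+ab+70a$. Since $1\le\varepsilon_t^2+\|v_t^U\|$, this stage lasts at most $2+ab+70a+16(k-1)R$ rounds, including the final one. The three stages together take at most $ab+105kR$ rounds.

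Finally, let $k\ge n$. The lower bound is trivial. For the upper bound use only $n$ lions, embed $E$ in an ellipsoid of $\mathbb R^{n+1}$ with an additional semi-axis $b\le a_n$, and let $b\to0$. ∎

**Corollary 1.** There are absolute constants $c,C>0$ with the following property. Let $K\subset\mathbb R^n$ be a convex body whose inscribed ellipsoid of maximal volume has semi-axes $a_1\ge\dots\ge a_n$, and set $a_j=0$ for $j>n$. Then, for every $k\ge1$,
$$c\,(1+a_1+a_ka_{k+1})\le N_k(K)\le Cn^2(1+a_1+a_ka_{k+1}).$$

*Proof.* Center this ellipsoid $E$ at the origin. John's theorem gives $E\subset K\subset nE$. For the upper bound, apply Theorem 1 to $nE$ with $\min\{k,n\}$ lions. For the lower bound, combine $N_k(K)\ge a_ka_{k+1}-2049a_1$ with $N_k(K)\ge\max\{1,2a_1\}$. The latter holds because the man may rest at one end of the major axis while all the lions start at the other. ∎

## VI. Capture time analysis in convex environments

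In an ellipsoid, the lions can block the same $k-1$ directions throughout the game. In a general body, the directions to be blocked depend on where the man is, and the GLS will be used to change them. In this section $1\le k\le n-1$.

**Definition 1.** A *contraction* of duration $T$ is a family of convex bodies $(S_s)_{0\le s<T}$ which shrinks to a point as $s\to T$. Their boundaries are required to be smooth, to have principal curvatures $0<\kappa_1\le\dots\le\kappa_{n-1}$, and to move smoothly inward with normal speed $W>0$.

The contraction is *fast* if $W\ge\kappa_k/2$ everywhere, and *slow* if $W\le\kappa_k/2$ everywhere. Its *exit time* from a set $V$ is $\sup\{s:S_s\cap V\ne\emptyset\}$, with $\sup\emptyset=0$.

**Definition 2.** $\mathcal T_k(K,V)$ is the supremum of the exit times from $V$ of all fast contractions with $S_0\subset K$. The man's *Voronoi cell* is
$$V(P)=\{y\in\mathbb R^n:\|y-M_0\|\le\|y-L_0^i\|\text{ for all }i\}.$$

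Thus $\mathcal T_k(K,V)$ is the time at which $K$, shrinking with speed $\kappa_k/2$, leaves $V$. It is defined through barriers because neither $K$ nor the speed need be smooth.

The *arrival time* $u$ of a contraction equals $s$ on $\partial S_s$, and $T$ at the limit point. On each shell $\{0\le u\le s\}$ with $s<T$, it is smooth and $\|\nabla u\|=1/W$. The quadratic form $-\nabla^2u$ restricted to $\nabla u^\perp$ has eigenvalues $\kappa_j/W$. Its $k$-th smallest eigenvalue is therefore at most 2 for a fast contraction, and at least 2 for a slow one.

The first lemma adapts the verification argument of [15].

**Lemma 4.** Consider a fast contraction with $S_0\subset K$. If $S_{s^*}$ meets the interior of $V(P)$, then $\liminf_{\varepsilon\to0}\varepsilon^2N_k^\varepsilon(K,P)\ge s^*$.

*Proof.* The man first runs, with full steps, toward a point interior to both $S_{s^*}$ and $V(P)$. Every point of his path is strictly closer to $M_0$ than to any $L_0^i$. For small $\varepsilon$ he thus enters $S_{s^*}$ without being caught.

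Fix $\gamma>0$ and $\bar s\in(s^*,T)$. Suppose the man is at $x$, with $u(x)\ge\gamma$. Let $Y$ be an $(n-k)$-dimensional subspace orthogonal to all the vectors $x-L^i_t$. We claim that, for small $\varepsilon$, some unit vector $e\in Y$ satisfies
$$u(x+\varepsilon e)\ge\min\{s^*,\ u(x)-(1+\gamma)\varepsilon^2\}.$$

If $u(x)>\bar s$, any $e$ works. Otherwise, let $C$ bound $\|\nabla^2u\|$ near the shell $\{\gamma\le u\le\bar s\}$. If some unit $e\in Y$ has $e\cdot\nabla u(x)\ge C\varepsilon$, then $u(x+\varepsilon e)\ge u(x)$.

If there is no such $e$, every unit vector of $Y$ is within $O(\varepsilon)$ of $\nabla u(x)^\perp$. The projection of $Y$ onto this $(n-1)$-dimensional space then has dimension $n-k$. It therefore meets the span of the first $k$ principal directions nontrivially. Hence some unit $e\in Y$ has $-\nabla^2u(x)(e,e)\le2+O(\varepsilon)$. Choose its sign so that $e\cdot\nabla u(x)\ge0$. Taylor's formula gives $u(x+\varepsilon e)\ge u(x)-\varepsilon^2-O(\varepsilon^3)$, uniformly in $x$ and $Y$. This proves the claim.

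By Proposition 1 iii), the man survives at least $(s^*-\gamma)/((1+\gamma)\varepsilon^2)$ rounds. Let $\gamma\to0$. ∎

**Lemma 5.** Let $K$ be a convex body, and consider a slow contraction of duration $T$ with $K\subset\operatorname{int}S_0$.

i) Suppose $0<s^*<T$ and $S_{s^*}\cap V(P)=\emptyset$. For small $\varepsilon$, the lions can force capture from $P$ within $(s^*+o(1))\varepsilon^{-2}$ rounds. They can do so while keeping the man outside $\operatorname{int}S_{s^*}$ at the end of every round without capture.

ii) $\limsup_{\varepsilon\to0}\varepsilon^2N_k^\varepsilon(K)\le T$.

*Proof.* The strategy for i) has three stages. Only rounds without capture are considered, and all constants are independent of $\varepsilon$ and of the man's play.

*Stage 1: approaching the man.* Let $m_i$ be the midpoint of $[L_0^i,M_0]$, let $e_i$ be the unit vector from $L_0^i$ toward $M_0$, and put $\psi_i(y)=e_i\cdot(y-m_i)$. The image of $S_{s^*}$ under $(\psi_1,\dots,\psi_k)$ is compact, convex and disjoint from $\mathbb R^k_+$. By separation, there are weights $p_i\ge0$ with sum one such that $\sum p_i\psi_i<0$ on $S_{s^*}$.

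Set $C^i=m_i-\rho e_i$ and
$$g_i(y)=\|y-C^i\|^2-\rho^2=\|y-m_i\|^2+2\rho\,\psi_i(y).$$
Fix $\rho$ so large that $L_0^i\in[C^i,M_0]$ for all $i$, and that $g=\sum p_ig_i$ is negative on $S_{s^*}$.

Lion $i$ plays the FCLS with center $C^i$. Since $r_0+\ell_0=2\rho$, Proposition 2 ii) gives $g_i(M_t)\ge0$. In particular $M_t\notin S_{s^*}$. By Proposition 2 iii), after $O(\varepsilon^{-1}\log(1/\varepsilon))$ rounds one has, for all $i$,
$$g_i(M)\ge0,\qquad L^i=M-\tfrac12\omega^i\nabla g_i(M),\qquad0<\omega^i\le\varepsilon^4.\tag{6}$$

*Stage 2: aligning with the contraction.* Fix $\bar s\in(s^*,T)$, and let $Z=\{0\le u\le\bar s\}$. Put $f=\exp(-Bu)-\exp(-Bs^*)$. Its Hessian
$$\nabla^2f=B\exp(-Bu)\,\big(B\,\nabla u\,\nabla u^{\mathsf T}-\nabla^2u\big)$$
is positive definite on $Z$ for a large constant $B$, because $-\nabla^2u$ is positive definite on $\nabla u^\perp$. The compact set $S_0\cap\{g\ge0\}$ misses $S_{s^*}$, so $f$ has a positive lower bound on it. Hence there is $c>0$ such that $cg\le f$ wherever $f\ge0$.

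Lion $i$ plays the GLS with
$$f_t^i=(1-\xi_t)\,cg_i+\xi_tf,\qquad\lambda^i=\omega^i/(2c).$$
Here $\xi_t$ rises from 0 to 1 in $O(1/\varepsilon)$ rounds, by increments of at most a small constant times $\varepsilon$. These functions satisfy the hypotheses of Proposition 5 on $Z$, with fixed $\mu$ and $\Lambda$.

Let $F_t=\sum p_if_t^i=(1-\xi_t)cg+\xi_tf$. We claim that $F_t(M_t)\ge0$ and $u(M_t)\le s^*$ throughout the stage. This holds initially by (6). If it holds at time $t$, then $[M_t,M_{t+1}]\subset Z$ for small $\varepsilon$, and Proposition 5 gives $F_t(M_{t+1})\ge0$. Both $f$ and $g$ are negative where $u>s^*$, so $u(M_{t+1})\le s^*$. Consequently $cg\le f$ at $M_{t+1}$, and $F_{t+1}(M_{t+1})\ge F_t(M_{t+1})\ge0$. The claim follows by induction.

*Stage 3: blocking the flattest directions.* Time is divided into cycles of $2m$ rounds, with $m=\lceil\varepsilon^{-1/2}\rceil$. Let $x$ be the man's position at the start of a cycle. Let $U$ be spanned by the first $k-1$ principal directions of the level set of $u$ at $x$.

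Let $z_1,\dots,z_k$ be the vertices of a regular simplex inscribed in the unit sphere of $U$. For $k=1$, take $z_1=0$. For $k\ge2$ the simplex has inradius $1/(k-1)$. In all cases,
$$\min_iz_i\cdot v\le-\|v^U\|/k\quad\text{for all }v .$$
At time $j=0,\dots,2m$ of the cycle, lion $i$ uses the GLS with the function
$$y\mapsto f(y)+\zeta_j\,z_i\cdot y,\qquad\zeta_j=\mu\varepsilon\min\{j,2m-j\}.$$
Since $\zeta_0=\zeta_{2m}=0$, the vectors $z_i$ can be replaced between cycles. Proposition 5, applied to all the lions, gives $\|v_t\|=\varepsilon-O(\varepsilon^3)$ and
$$v_t\cdot\nabla f(M_t)\ge\zeta_j\|v_t^U\|/k-O(\varepsilon^3).\tag{7}$$
By uniform convexity, $f(M_t)$ increases. So $u(M_t)$ decreases, and the man's moves stay in $Z$.

Consider a round with $\min\{j,2m-j\}\ge\varepsilon^{-1/4}$, so that $\zeta_j\ge\mu\varepsilon^{3/4}$. If $v_t\cdot\nabla f(M_t)\ge B\varepsilon^2$, then $f$ grows by at least $B\varepsilon^2$, and hence $u$ drops by at least $\varepsilon^2$.

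Otherwise, (7) yields
$$|v_t\cdot\nabla f(M_t)|=O(\varepsilon^2),\qquad\|v_t^U\|=O(\varepsilon^{5/4}).$$
Moreover $\|M_t-x\|=O(\varepsilon^{1/2})$. Thus $v_t/\varepsilon$ is within $O(\varepsilon^{1/4})$ of a unit vector orthogonal to both $\nabla u(x)$ and $U$. On such vectors the form $-\nabla^2u(x)$ is at least 2, because the contraction is slow. Also, (7) gives $v_t\cdot\nabla u(M_t)\le O(\varepsilon^3)$. By Taylor's formula,
$$u(M_{t+1})\le u(M_t)-\big(1-O(\varepsilon^{1/4})\big)\varepsilon^2 .$$

The rounds just considered form a fraction $1-O(\varepsilon^{1/4})$ of each cycle. Since $u\le s^*$ at the start and $u>0$ on $K$, Stage 3 lasts at most $(s^*+o(1))\varepsilon^{-2}$ rounds. The first two stages take $o(\varepsilon^{-2})$ rounds, so i) is proved.

For ii), let $C$ be the limit point of the contraction and let $\rho>0$. Choose $s^*\in(0,T)$ such that $g(y)=\|y-C\|^2-\rho^2$ is negative on $S_{s^*}$. All the lions go to $C$ and then play the FCLS for $\lceil\rho^2/\varepsilon^2\rceil$ rounds. By Proposition 2, (6) then holds with $g_i=g$. Stages 2 and 3 apply, with constants independent of $P$. The upper limit is therefore at most $\rho^2+T$, and $\rho$ is arbitrary. ∎

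To match these two bounds, a theorem of Andrews is needed ([21]; see also [22, Theorem 1.1]). Let $n\ge3$. Let $F$ be a smooth, positive, symmetric function on $(0,\infty)^{n-1}$, homogeneous of degree one, with positive partial derivatives. Suppose that $F$ is convex, or that it is concave and vanishes on the boundary of this cone. Then every smooth convex body with positive principal curvatures is the initial set of a contraction with $W=F(\kappa_1,\dots,\kappa_{n-1})$.

**Theorem 2.** Let $k\in\{1,n-1\}$. Suppose that $K\subset\mathbb R^n$ is a convex body and $P$ is any initial position, or that $K=\mathbb R^n_+$ and $K\cap V(P)$ is bounded. Then
$$\lim_{\varepsilon\to0}\varepsilon^2N_k^\varepsilon(K,P)=\mathcal T_k(K,V(P))<\infty .$$
If $K$ is a convex body, then also $\lim_{\varepsilon\to0}\varepsilon^2N_k^\varepsilon(K)=\mathcal T_k(K,\mathbb R^n)$.

*Proof.* Write $V=V(P)$ and $\mathcal T=\mathcal T_k(K,V)$. Since $M_0\in K\cap\operatorname{int}V$, there is a point $o$ interior to both $K$ and $V$. Fix $\alpha>1$, and let $H$ be the dilation of ratio $\alpha$ about $o$. Then $H^{-1}K\subset K$ and $H^{-1}V\subset\operatorname{int}V$.

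*Lower bound.* Let $(S_s)$ be a fast contraction in $K$, and suppose $S_{s^*}$ meets $V$. The contraction $(H^{-1}S_{\alpha^2s})$ is fast, lies in $K$, and meets $\operatorname{int}V$ at time $s^*/\alpha^2$. By Lemma 4, letting $\alpha\to1$, the lower limit is at least $\mathcal T$.

*Finiteness.* In a convex body, Proposition 2 i) gives capture in $O(\varepsilon^{-2})$ rounds. In the orthant, take $R$ such that $K\cap V\subset\{\|y\|<R\}$, and put
$$\Omega_R=K\cap\{R\le\|y\|\le R+1\}.$$
This compact set misses $V$. For large $\rho$, the functions of Stage 1 therefore satisfy $\min_ig_i<0$ on $\Omega_R$. If $\varepsilon<1$, the man cannot cross $\Omega_R$ against the strategy of Stage 1, and Proposition 2 i) again gives capture in $O(\varepsilon^{-2})$ rounds. By the lower bound, $\mathcal T<\infty$.

*Nearly exact contractions.* The function $(\sum_j\kappa_j^p)^{1/p}$ meets Andrews' conditions for $p\ge1$ and for $p<0$. Its ratio to $\kappa_{n-1}$ tends uniformly to 1 as $p\to+\infty$, and so does its ratio to $\kappa_1$ as $p\to-\infty$. Use a suitable multiple of it as the speed, or use [19] when $n=2$. Every smooth convex body $S_0$ with positive curvatures then starts a contraction with
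$$\kappa_k/2\le W\le\alpha\kappa_k/2.\tag{8}$$

Let $\Phi=H\circ Q$, where $Q$ is a linear map. If $Q$ is close enough to the identity, in terms of $\alpha$ only, then
$$S_s'=\Phi(S_{s/\alpha^4})$$
is a slow contraction. Indeed, its arrival time is $\alpha^4u\circ\Phi^{-1}$. By (8), the $k$-th eigenvalue of $-\nabla^2u$ on $\nabla u^\perp$ is at least $2/\alpha$. The dilation divides it by $\alpha^2$. By the min-max principle, $Q$ divides it by at most $\alpha$.

If in addition $S_0\subset K$ and
$$K\cap\Phi^{-1}V\subset V,\tag{9}$$
then the exit time of $(S_s')$ from $V$ is at most $\alpha^4\mathcal T$, because $(S_s)$ is fast.

*Upper bound in a convex body.* Take $Q=I$, so that (9) holds. Choose $S_0$ with $S_0\subset K\subset\operatorname{int}HS_0$. If the exit time of $(S_s')$ is smaller than its duration, apply Lemma 5 i) with $s^*$ slightly above the exit time. If the two are equal, apply Lemma 5 ii). In both cases the upper limit is at most $\alpha^4\mathcal T$.

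The duration of $(S'_s)$ is at most $\alpha^4\mathcal T_k(K,\mathbb R^n)$, so Lemma 5 ii) also gives the upper bound for $N_k^\varepsilon(K)$. The matching lower bound follows from Lemma 4, by placing the man at the limit point of a fast contraction.

*Upper bound in the orthant.* Take $Q=(I+\gamma J)^{-1}$, where $J$ is the matrix of ones and $\gamma>0$. Then $K\setminus\{0\}\subset\operatorname{int}QK$. Hence $K\subset\operatorname{int}\Phi K$, and the distance from $y\in K$ to $\partial(\Phi K)$ tends to infinity with $\|y\|$.

Condition (9) holds for small $\gamma$. Otherwise, along a sequence $\gamma\to0$, the convex set $K\cap\Phi^{-1}V$ would contain $o$ and a point outside $V$. It would thus contain a point of the compact set $K\cap\partial V$. A limit of these points would lie in $\partial V\cap H^{-1}V$, which is empty.

Fix such a $\gamma$ and a number $s^*>\alpha^4\mathcal T$, and put $r(s)=(2s^*+1-2s)^{1/2}$. Enlarge $R$ so that $K'=K\cap\{\|y\|\le R+1\}$ contains all the initial positions, and so that the closed $r(0)$-neighborhood of $\Omega_R$ lies in $\operatorname{int}\Phi K$. Choose $S_0\subset K$ such that $\operatorname{int}\Phi S_0$ contains both $K'$ and this neighborhood.

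A ball of radius $r(s)$ centered in $\Omega_R$ remains in $\operatorname{int}S_s'$ for $s\le s^*$. Indeed, at a first contact the speed of $\partial S'_s$ would be at least $|r'|=1/r$, while its curvatures would be at most $1/r$. This is impossible for a slow contraction. Hence the duration of $(S_s')$ exceeds $s^*$, and $\Omega_R\subset\operatorname{int}S'_{s^*}$.

Let the lions play the strategy of Lemma 5 i) for $K'$. For $\varepsilon<1$, the man cannot leave $K'$ without first ending a round in $\Omega_R$, where he is caught. The strategy is therefore valid in $K$, and the upper limit is at most $s^*$. Letting $s^*\downarrow\alpha^4\mathcal T$ and $\alpha\to1$ concludes the proof. ∎

The boundedness assumption in the orthant is necessary. If $K\cap V(P)$ is unbounded, it contains a ray from $M_0$, and the man escapes along it. For $n=2$ and $k=1$, the assumption says that both coordinates of the lion exceed those of the man. Theorem 2 thus gives the leading term of the value of Gale's game under dilation of any position from which the lion wins. For $n\le3$, it covers every number of lions for which the capture time is quadratic.

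**Corollary 2.** For every convex body $K\subset\mathbb R^2$,
$$\lim_{\varepsilon\to0}\varepsilon^2N_1^\varepsilon(K)=\operatorname{area}(K)/\pi .$$

*Proof.* A fast contraction loses area at rate at least $\pi$, with equality when $W=\kappa/2$. Approximating $K$ from inside by smooth bodies with positive curvature gives $\mathcal T_1(K,\mathbb R^2)=\operatorname{area}(K)/\pi$. ∎

## VII. Conclusions

Moving the center, as proposed in [4], leads to strategies that are optimal to leading order in the settings of Theorems 1 and 2. In an ellipsoid, each additional lion removes the longest remaining axis from the game, and the capture time is governed by the product of the next two.

For $1<k<n-1$ in a general convex body, Corollary 1 gives the order of magnitude and Lemmas 4 and 5 give asymptotic bounds, but the exact constant has not been obtained. In this range $\kappa_k$ is neither a convex nor a concave function of the curvatures, so the construction of (8) is unavailable. General curvature flows can also destroy convexity [23], on which the proof of Lemma 5 relies. Whether Theorem 2 holds for these values of $k$ remains open.
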